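# A short convergence proof for the filter sequential adaptive cubic regularisation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Pei, Song and Zhu for their filter sequential adaptive cubic regularisation (ARC) algorithm for equality constrained optimization. We assume bounded iterates and model Hessians, Lipschitz derivatives, Cauchy decrease, successful restoration, a regularisation parameter bounded away from zero, and normal steps of the order of the constraint violation near feasibility. Then the constraint violation and the reduced gradient tend to zero along a convergent subsequence. Its limit is a KKT point if the constraint Jacobian has locally constant rank there. No preliminary theorem on the feasibility of the whole sequence is needed. Two examples show that the rank condition and the lower bound on the parameter, which the original statement does not spell out, cannot simply be omitted.

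**Keywords** nonlinear constrained optimization · cubic regularisation · filter methods · global convergence

**Mathematics Subject Classification (2020)** 65K05 · 90C30 · 90C55

## 1 Introduction

An algorithm for constrained optimization has to balance progress in the objective against progress towards feasibility. The filter of Fletcher and Leyffer [4] does this without a penalty parameter. Global convergence was proved for trust-region filter methods in [3,5] and for line-search filter methods in [11]. Gonzaga et al. [6] and Ribeiro et al. [10] developed general theories, with a different rule for updating the filter, in which an efficiency condition has to be verified for each type of step. Kiessling et al. [7] streamlined the analysis by replacing the filter with a funnel, which changes the algorithm.

Cartis et al. [2] developed ARC for unconstrained problems. Pei, Song and Zhu [8] combined it with composite steps and a filter. Their main result, [8, Theorem 2], is that some subsequence of the iterates converges to a first-order critical point. The proof is modelled on [3]. It passes through fourteen lemmas and a feasibility theorem, and two of these results are referred to other papers for their proofs. The later line-search variant [9] is analysed along the same lines.

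In this paper, we prove the theorem from four short lemmas and use no outside convergence result. The argument is a single contradiction. Suppose that the iterates stay away from criticality. One estimate of the predicted reduction, valid for all admissible values of the regularisation parameter, shows that a nearly feasible iterate can enter the filter only through restoration. By looking at the iterations that set a new minimum of the constraint violation in the filter, we find that the filter changes only finitely often. The regularisation parameter is then bounded, and the objective decreases without bound.

The proof does not need two hypotheses of [8]: semidefiniteness of the reduced Hessians, and an assumed lower bound on the model decrease. It also works under a weaker assumption on the normal step.

Two points in the statement of [8] have to be made precise.

- A bound $\sigma_{\min}$ on the regularisation parameter appears there only in the initialisation, but the proofs of Lemmas 5 and 12 in [8] need it at every iteration. We impose it throughout.
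- The proof in [8] establishes criticality in the sense that the constraint violation and the reduced gradient vanish along the subsequence. We prove this with no constraint qualification. To obtain Lagrange multipliers at the limit we add a rank condition; a stronger one is assumed in [9].

Without these provisos the assertion that some limit point is a KKT point is false, as we show by examples.

Several ingredients are known. The Cauchy estimate and the bound on the step follow [2]. The separation of filter entries comes from [3,5]. Looking back one iteration to exclude restoration is an idea of [3], also used in [8, Lemma 11]. The role of the smallest violation in the filter, and the principle that the filter is not updated near feasible noncritical points, appear in [5,6,10,11]. Our contribution is the way these ideas are combined, which removes the feasibility theorem and the separate optimality proofs for finite and infinite filters.

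Section 2 recalls the algorithm and Section 3 contains the proof. The two examples are in Section 4, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The symbol $O(b_k)$ stands for a quantity of norm at most $Cb_k$, where $C$ depends neither on $k$ nor on the thresholds $\delta$ and $r$ chosen below. All references to [8] are to the preprint version.

## 2 Filter sequential ARC algorithm

The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $A(x)$ be the Jacobian of $c$ and let $h(x)=\|c(x)\|$. At the iterate $x_k$, the values of $f,\nabla f,c,A,h$ are denoted by $f_k,g_k,c_k,A_k,h_k$. The columns of $N_k$ form an orthonormal basis of the null space of $A_k$, and

$$\chi_k=\|N_k^Tg_k\|.$$

Thus $x_k$ is a KKT point exactly when $h_k=\chi_k=0$.

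Given a symmetric matrix $H_k$ and a parameter $\sigma_k>0$, the model is

$$m_k(d)=f_k+g_k^Td+\tfrac12d^TH_kd+\tfrac13\sigma_k\|d\|^3. \tag{2}$$

It is convenient to work with $\Delta_k=\sigma_k^{-1/2}$, which plays the part of a trust-region radius.

The normal step $n_k$ is the least-norm solution of $A_kn+c_k=0$. Iteration $k$ is *compatible* if $n_k$ exists and

$$\|n_k\|\le\beta_1\min\{1,\beta_2\Delta_k^{\beta_3}\}\Delta_k. \tag{3}$$

In that case the tangential step is $t_k=N_ku_k$, where $u_k$ approximately minimises

$$q_k(u)=u^Tg_k^N+\tfrac12u^TN_k^TH_kN_ku+\tfrac13\sigma_k\|u\|^3,\qquad g_k^N=N_k^T(g_k+H_kn_k). \tag{4}$$

As usual, "approximately" means that the Cauchy condition holds:

$$q_k(u_k)\le q_k(-sg_k^N)\quad\text{for all }s\ge0. \tag{5}$$

We put

$$d_k=n_k+t_k,\qquad x_k^+=x_k+d_k,\qquad p_k=m_k(0)-m_k(d_k),$$

and $\rho_k=(f_k-f(x_k^+))/p_k$ when $p_k\ne0$.

A point $x$ is *acceptable* to a pair $(h_j,f_j)$ if

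$$h(x)\le(1-\gamma_h)h_j\quad\text{or}\quad f(x)\le f_j-\gamma_fh_j. \tag{6}$$

The filter is a set of such pairs, and a point is acceptable to the filter if it is acceptable to each of them. In [8] a pair $(h_j,f_j)$ is deleted when a new pair satisfies $h_k\le h_j$ and $f_k-\gamma_fh_k\le f_j-\gamma_fh_j$. This does not change the set of acceptable points, so we keep all pairs.

The *switching condition* is

$$p_k>0\quad\text{and}\quad p_k^\tau\Delta_k^{1-\tau}>\kappa_hh_k^\phi. \tag{7}$$

**Algorithm 1** (FsARC [8]).

**Step 0.** Fix $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$, $\beta_1,\beta_2,\kappa_h,\sigma_{\min}>0$, $\beta_3,\gamma_h,\gamma_f\in(0,1)$, $\phi>1$ and $\tau\ge1$. Choose $x_0$, $\sigma_0$, $H_0$, and start with an empty filter and $k=0$. Every $\sigma_k$ is chosen to be at least $\sigma_{\min}$.

**Step 1.** If $h_k=\chi_k=0$, stop.

**Step 2** (restoration). If iteration $k$ is not compatible, add $(h_k,f_k)$ to the filter. Find $x_{k+1}$ and $\sigma_{k+1}$ such that $x_{k+1}$ is acceptable to the enlarged filter and iteration $k+1$ is compatible. Go to Step 5.

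**Step 3** (rejection). Compute $d_k$. Reject it if $x_k^+$ is not acceptable to both the filter and $(h_k,f_k)$, or if (7) holds and $\rho_k<\eta_1$. On rejection, set $x_{k+1}=x_k$, choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\gamma_2\sigma_k]$, and go to Step 5.

**Step 4** (acceptance). Set $x_{k+1}=x_k^+$. If (7) fails, add $(h_k,f_k)$ to the filter. Choose $\sigma_{k+1}\le\sigma_k$ if $\rho_k\ge\eta_2$, and $\sigma_{k+1}\in(\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$. In the remaining case $\sigma_{k+1}$ is free.

**Step 5.** Choose $H_{k+1}$, increase $k$ by one, and return to Step 1.

Let $\mathcal A$ be the set of iterations at which a pair is added to the filter. An iteration $k\notin\mathcal A$ is compatible, and its step is either rejected or accepted with (7) and $\rho_k\ge\eta_1$. In both cases

$$\Delta_{k+1}\ge\Delta_k/\sqrt{\gamma_2}\qquad(k\notin\mathcal A). \tag{8}$$

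Moreover, $\Delta_k\le\bar\Delta:=\sigma_{\min}^{-1/2}$ for all $k$.

## 3 Global convergence

**Assumptions G.** Algorithm 1 does not stop, every restoration succeeds, and the following hold.

- **(G1)** The iterates lie in a compact set.
- **(G2)** The functions $f$ and $c$ are continuously differentiable. Their derivatives are Lipschitz continuous on the segments $[x_k,x_k^+]$, with a constant independent of $k$.
- **(G3)** $\|H_k\|\le M_H$ for all $k$.
- **(G5′)** There are $\delta_h,\kappa_n>0$ such that, whenever $h_k\le\delta_h$, the step $n_k$ exists and $\|n_k\|\le\kappa_nh_k$.

The labels follow [8]. Assumption (G4) of [8], that $N_k^TH_kN_k$ is positive semidefinite, is not needed. Assumption (G5) of [8] is (G5′) together with the demand that every iteration with $h_k\le\delta_h$ be compatible.

We have stated (G2) on the segments where Taylor's formula is applied, both here and in [8]. It holds automatically if $f$ and $c$ are $C^2$, because the bound on $d_k$ in (9) below is proved without the Lipschitz property.

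### 3.1 Preliminary results

The first lemma collects everything we need to know about the step.

**Lemma 1** *Under Assumptions G, there is $\kappa>0$ such that, on compatible iterations,*

$$h_k=O(\|n_k\|),\qquad \|n_k\|=O(\Delta_k^{1+\beta_3}),\qquad \|d_k\|=O(\Delta_k), \tag{9}$$

$$h(x_k^+)=O(\Delta_k^2),\qquad f_k-f(x_k^+)\ge p_k-O(\Delta_k^2), \tag{10}$$

$$p_k\ge\kappa\chi_k^2\Delta_k-O(\|n_k\|). \tag{11}$$

*Proof* The sequences $g_k$, $A_k$, $H_k$ and $\Delta_k$ are bounded. The first two bounds in (9) follow from $c_k=-A_kn_k$ and (3). In particular, $\|n_k\|=O(\Delta_k)$ and $g_k^N$ is bounded.

Taking $s=\alpha\Delta_k$ in (5) gives

$$-q_k(u_k)\ge\alpha\Delta_k\|g_k^N\|^2\left(1-\tfrac12\alpha M_H\bar\Delta-\tfrac13\alpha^2\|g_k^N\|\right).$$

Fix $\alpha>0$ so small that the bracket is always at least $\frac12$. With $\kappa=\alpha/2$ we obtain

$$-q_k(u_k)\ge\kappa\Delta_k\|g_k^N\|^2. \tag{12}$$

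Since $q_k(u_k)\le0$, the ratio $z=\|u_k\|/\Delta_k$ satisfies $\frac13z^2\le\|g_k^N\|+\frac12M_H\bar\Delta z$, and so it is bounded. As $\|t_k\|=\|u_k\|$, this proves (9).

We have $c_k+A_kd_k=0$ and $p_k\le-g_k^Td_k+\frac12M_H\|d_k\|^2$. Hence (10) follows from (9) and the first-order Taylor expansions of $c$ and $f$.

Finally, (2) and (4) give

$$p_k=-q_k(u_k)-g_k^Tn_k-\tfrac12n_k^TH_kn_k-\tfrac13\sigma_k\left(\|d_k\|^3-\|t_k\|^3\right).$$

Here $\frac13\sigma_k(\|d_k\|^3-\|t_k\|^3)\le\sigma_k(\|t_k\|+\|n_k\|)^2\|n_k\|=O(\|n_k\|)$, so $p_k\ge-q_k(u_k)-O(\|n_k\|)$. Combining this with (12) and $\|g_k^N\|^2\ge\chi_k^2-2M_H\chi_k\|n_k\|$ yields (11). ∎

Condition (5) is used only to obtain (12). Because $\Delta_k$ and $g_k^N$ are bounded, (12) also follows, for a suitable $\kappa$, from the form of Cauchy decrease stated in [8, (16)]. Either may therefore be assumed.

### 3.2 Feasibility

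We need information on feasibility only for the iterates that enter the filter.

**Lemma 2** *Under Assumptions G, for each $\delta>0$ only finitely many $k\in\mathcal A$ satisfy $h_k>\delta$.*

*Proof* If $j\in\mathcal A$, then $x_{j+1}$ is acceptable to $(h_j,f_j)$. So is every later iterate, since it either equals its predecessor or has been tested against the filter. If also $h_j>\delta$, then (6) gives, for every $k>j$,

$$|h_k-h_j|\ge\gamma_h\delta\quad\text{or}\quad|f_k-f_j|\ge\gamma_f\delta.$$

The pairs in question are therefore uniformly separated. They lie in a bounded subset of the plane, so there are finitely many. ∎

### 3.3 Optimality

The next two lemmas describe what would happen if, for some $\epsilon>0$,

$$\max\{h_k,\chi_k\}\ge\epsilon\quad\text{for all }k. \tag{13}$$

**Lemma 3** *Let Assumptions G and (13) hold. There are $\omega>0$, $\delta\in(0,\delta_h)$ and $r>0$ such that every compatible iteration $k$ has the following properties.*

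*(a) If $h_k\le\delta$, then $p_k\ge\omega\Delta_k$ and (7) holds. In particular, $k\notin\mathcal A$.*

*(b) If $\Delta_k\le r$, and $h(x_k^+)\le(1-\gamma_h)h_j$ for all $j\in\mathcal A$ with $j<k$, then $x_{k+1}=x_k^+$ and $\Delta_{k+1}\ge\Delta_k$.*

*Proof* (a) Let $h_k\le\delta<\min\{1,\epsilon,\delta_h\}$, so that $\chi_k\ge\epsilon$. Put $\nu=\beta_3/(1+\beta_3)$. Using (G5′) for the first factor and (9) for the second, we get

$$\|n_k\|=\|n_k\|^{\nu}\,\|n_k\|^{1/(1+\beta_3)}=O(\delta^\nu\Delta_k).$$

By (9), also $h_k=O(\delta^\nu\Delta_k)$. Set $\omega=\kappa\epsilon^2/2$. For $\delta$ small enough, (11) gives $p_k\ge\omega\Delta_k$, and

$$\kappa_hh_k^\phi\le\kappa_hh_k<\omega^\tau\Delta_k\le p_k^\tau\Delta_k^{1-\tau}.$$

(b) By (9), $h_k=O(\Delta_k^{1+\beta_3})$. So, for $r$ small enough, $\Delta_k\le r$ implies $h_k\le\delta$, and (a) and (10) give

$$f_k-f(x_k^+)\ge p_k-O(\Delta_k^2)\ge\eta_2p_k\ge\eta_2\omega\Delta_k\ge\gamma_fh_k.$$

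Thus $\rho_k\ge\eta_2$, and $x_k^+$ is acceptable to $(h_k,f_k)$. It is acceptable to the filter by hypothesis. The step is therefore accepted with $\sigma_{k+1}\le\sigma_k$. ∎

**Lemma 4** *Let Assumptions G and (13) hold. Then $h_j>0$ for all $j\in\mathcal A$, and $\mathcal A$ is finite.*

*Proof* If $h_j=0$, then $n_j=0$ and iteration $j$ is compatible, so $j\notin\mathcal A$ by Lemma 3(a).

Suppose that $\mathcal A$ is infinite. By Lemma 2, $h_k\to0$ along $\mathcal A$. By Lemma 3(a), all large members of $\mathcal A$ are then incompatible.

A positive sequence tending to zero attains a new minimum infinitely often. We may therefore let $k\to\infty$ through indices $k\in\mathcal A$ such that

$$h_k\le h_j\quad\text{for all }j\in\mathcal A\text{ with }j<k. \tag{14}$$

For large such $k$, the step $n_k$ exists by (G5′) but violates (3). Hence

$$\kappa_nh_k\ge\|n_k\|>\beta_1\min\{\bar\Delta^{-\beta_3},\beta_2\}\,\Delta_k^{1+\beta_3}.$$

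Since $\beta_3<1$, it follows that $\Delta_k^2=o(h_k)$.

Iteration $k-1$ is compatible, for otherwise restoration would have made iteration $k$ compatible. Being large and compatible, $k-1$ is not in $\mathcal A$. Now (8) and (10) give

$$\Delta_{k-1}\le\sqrt{\gamma_2}\,\Delta_k\to0,\qquad h(x_{k-1}^+)=O(\Delta_{k-1}^2)=o(h_k).$$

So eventually $\Delta_{k-1}\le r$ and $h(x_{k-1}^+)\le(1-\gamma_h)h_k$. By (14), Lemma 3(b) applies to iteration $k-1$ and gives $x_k=x_{k-1}^+$. Then $h_k\le(1-\gamma_h)h_k$, which contradicts $h_k>0$. ∎

Under the original assumption (G5) of [8], this proof ends after its second paragraph, because an incompatible iteration cannot have $h_k\le\delta_h$. The requirement that restoration return a compatible point is then not used.

We can now prove the main theorem.

**Theorem 1** *Let $\{x_k\}$ be generated by Algorithm 1, in which $\sigma_k\ge\sigma_{\min}>0$, and let Assumptions G hold. Then there are a subsequence $\{k_j\}$ and a point $x_*$ such that*

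$$x_{k_j}\to x_*,\qquad c(x_*)=0,\qquad \|N_{k_j}^Tg_{k_j}\|\to0. \tag{15}$$

*If $A$ has constant rank near $x_*$, in particular if $A(x_*)$ has full row rank, then $\nabla f(x_*)=A(x_*)^T\lambda_*$ for some $\lambda_*\in\mathbb R^m$.*

*Proof* Suppose that (13) holds for some $\epsilon>0$. By Lemma 4, there is $k_0$ such that no $k\ge k_0$ belongs to $\mathcal A$. By Lemma 4 and (10), we may also decrease $r$ so that, for $k\ge k_0$, the inequality $\Delta_k\le r$ implies $h(x_k^+)\le(1-\gamma_h)h_j$ for all $j\in\mathcal A$.

Let $k\ge k_0$. If $\Delta_k\le r$, then $\Delta_{k+1}\ge\Delta_k$ by Lemma 3(b). Otherwise $\Delta_{k+1}\ge r/\sqrt{\gamma_2}$ by (8). Hence

$$\Delta_k\ge\underline\Delta:=\min\{\Delta_{k_0},\,r/\sqrt{\gamma_2}\}>0\qquad(k\ge k_0).$$

Each rejection divides $\Delta_k$ by at least $\sqrt{\gamma_1}>1$, so infinitely many steps are accepted.

An accepted step with $k\ge k_0$ satisfies (7) and $f_k-f_{k+1}\ge\eta_1p_k$. If $h_k\le\delta$, then $p_k\ge\omega\underline\Delta$ by Lemma 3(a). If $h_k>\delta$, then $p_k^\tau>\kappa_h\delta^\phi\underline\Delta^{\tau-1}$ by (7). Thus each accepted step lowers $f$ by at least a fixed positive amount, while rejected steps leave it unchanged. So $f_k\to-\infty$, contrary to (G1) and (G2).

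Therefore $\inf_k\max\{h_k,\chi_k\}=0$. Every term is positive, since the algorithm does not stop. The terms thus tend to zero along a subsequence, and (G1) gives (15).

If the rank of $A$ is constant near $x_*$, then $N_{k_j}$ eventually has $n-\operatorname{rank}A(x_*)$ columns. Along a further subsequence, $N_{k_j}\to N_*$. The columns of $N_*$ are orthonormal and $A(x_*)N_*=0$, so they span the null space of $A(x_*)$. By (15), $N_*^T\nabla f(x_*)=0$, so $\nabla f(x_*)$ lies in the range of $A(x_*)^T$. ∎

Statement (15) is what the proof of [8, Theorem 2] arrives at. It makes $x_*$ an approximate KKT point in the sense of [1]. The point $x_*$ is also always a Fritz John point, since either it is a KKT point or the rows of $A(x_*)$ are linearly dependent.

## 4 Examples

The following examples justify the two provisos made in the introduction. In both, $x=(a,b)\in\mathbb R^2$, subproblem (4) is solved exactly, and (G1)–(G5) of [8] hold. Both also satisfy

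$$m_k(n_k)-m_k(d_k)\ge\tfrac18\|g_k^N\|^2, \tag{16}$$

which implies the additional hypothesis [8, (26)] of the original theorem.

**Example 1** (no rank condition). Take

$$f=\tfrac12a^2+b,\qquad c=ab,\qquad x_0=(1,0),\qquad H_k=I,\qquad\sigma_k=\sigma_{\min}=1.$$

At $x_k=(a_k,0)$ with $0<a_k\le1$, we have $n_k=0$, $N_k=(1,0)^T$ and $g_k^N=a_k$. The step is $(-s_k,0)$, where $s_k>0$ solves $s_k+s_k^2=a_k$. The trial point $(s_k^2,0)$ is feasible, and

$$p_k=\tfrac12s_k^2+\tfrac23s_k^3\ge\tfrac18a_k^2,\qquad f_k-f(x_k^+)=p_k+\tfrac13s_k^3.$$

So (16) holds, $\rho_k>1$, and every step is accepted.

The sequence $a_k$ is positive and decreasing. Hence $s_k=a_k-a_{k+1}\to0$, and so $x_k\to(0,0)$. At the origin $\nabla f=(0,1)^T$ and $\nabla c=0$. Thus (15) holds, but the only limit point is not a KKT point.

**Example 2** (no lower bound on $\sigma_k$). Let $\tau>1$, and allow any $\sigma_{k+1}\in(0,\sigma_k]$ when $\rho_k\ge\eta_2$. Take

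$$f=\tfrac12a^2,\qquad c=b+b^2,\qquad a_0=1,$$

and choose $b_0>0$ with $h_0\le1-\gamma_h$. The normal step is Newton's step in $b$. It satisfies $\|n_k\|\le h_k$, keeps $b$ positive, and gives

$$0<h(x_k^+)=\|n_k\|^2\le(1-\gamma_h)h_k.$$

Every trial point is therefore acceptable to all earlier pairs.

Let $H_k=\operatorname{diag}(\mu_k,0)$, with $\mu_k=2-\frac12\sigma_k$ for even $k$ and $\mu_k=\frac13-\frac32\sigma_k$ for odd $k$. The sequence $\sigma_k$ will be nonincreasing, and we take $\sigma_0$ small, so that $\mu_k>0$ and (3) holds. The tangential step points against the sign of $a_k$, and its length $s$ solves $\mu_ks+\sigma_ks^2=|a_k|$. If all steps are accepted, $a_k$ therefore runs through the cycle

$$1,\ \tfrac12,\ -1,\ -\tfrac12,\ 1,\dots$$

Both $p_k$ and $m_k(n_k)-m_k(d_k)$ equal $\frac14+O(\sigma_k)$ for even $k$ and $\frac38+O(\sigma_k)$ for odd $k$. So (16) holds and $0<p_k<1$.

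For even $k$ the actual reduction is $\frac38$. Hence $\rho_k>\eta_2$ and the step is accepted. We then choose $\sigma_{k+1}\le\sigma_k$ so small that $\sigma_{k+1}^{(\tau-1)/2}\le\kappa_hh_{k+1}^\phi$. Condition (7) fails at the next iteration, whose step is therefore accepted as well, and there we leave $\sigma$ unchanged. The cycle continues forever and $\chi_k\ge\frac12$ for all $k$. No limit point is critical, although the Jacobian has full rank along the iterates and at their limit points.

## 5 Conclusion

Under Assumptions G, and with the regularisation parameter bounded away from zero, the filter sequential ARC algorithm has a subsequence along which the constraint violation and the reduced gradient vanish. Its limit is a KKT point under a constant rank condition. The proof uses one lemma on the step, the separation of filter entries, and the fact that away from criticality the filter changes only finitely often. Like the original theorem, the result concerns one subsequence. It makes no claim about the other limit points or about the rate of convergence.
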